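# THE CRITICAL DIMENSION OF DIFFUSION-ALIGNED EMBEDDINGS IS FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An embedding and a similarity kernel define a random walk. We determine when this walk can reproduce the diffusion on $m$-dimensional data at all times after a burn-in independent of the sample size. With bounded mean jump rate, this is possible in the plane if and only if $m<4$, and it is possible in $\mathbb R^3$ for every $m$. In dimension $d\in\{2,3\}$, a kernel with tail $r^{-\alpha}$ succeeds when $3<\alpha<d(1+2/m)$. For $m>d$, both thresholds are sharp. The Student-$t$ kernel fails for every embedding in every dimension, even when the data lie on a circle.

## 1 INTRODUCTION

A plot of high-dimensional data is read at many scales at once, from individual neighbors to the routes that join whole populations. The paper *DAE: Diffusion-Aligned Embeddings* (henceforth the DAE paper) proposes one criterion for all these scales. An ant walking on the data graph and an ant walking on the kernel graph of the embedding should visit the same points at the same times.

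That paper pursues the criterion by minimizing the Path-KL divergence between the two walks, and it bounds the distance between their semigroups in terms of this loss. The bound is useful only if the loss is small. Moreover, the long-time constant obtained in its Theorem B.7 involves the inverse spectral gap, which diverges with the sample size on manifold data. It was therefore unknown whether aligned embeddings exist at all.

We settle this question. The diffusion on a manifold of dimension at most three can be drawn in the plane. The diffusion on a manifold of dimension four or more cannot, whatever the kernel. Three embedding dimensions always suffice. The kernels that work have lighter tails than those in common use. We state the results in §2, explain the construction in §3, and apply them to standard kernels in §4.

### 1.1 RELATED WORK

Van der Maaten & Hinton (2008) introduced heavy tails to compensate for a mismatch of dimensions. Later theory shows that t-SNE can display well-separated clusters (Arora et al., 2018; Linderman & Steinerberger, 2019), and describes its continuum energy and the microstructure it favors (Calder et al., 2026). Snoeck et al. (2025) and Li & Mossel (2026) prove obstructions to preserving neighborhoods or one-step affinities. Such obstructions do not decide whether the walks can agree at later times. Diffusion maps (Coifman & Lafon, 2006) represent diffusion distances at a chosen time, generally in many coordinates.

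The closest antecedent of our construction is due to Camar-Eddine & Seppecher (2002). They use thin conducting fibers to approximate any given Dirichlet form by diffusions in dimension at least three, and we borrow the idea of fibers from them. Here the kernel is fixed, only points can be moved, fibers must cross in the plane, and the error must be uniform over unboundedly many scales. We also adapt nested partitions with small boundaries (Christ, 1990), recursive circuit layout (Leiserson, 1980), exponential weights (Davies, 1993), and entropy averages across scales (Hochman & Shmerkin, 2012).

## 2 DIFFUSION ALIGNMENT ACROSS ALL TIMESCALES

It has been known since Pólya (1921) that a random walk detects the dimension of its lattice. One might therefore expect a planar walk to imitate only two-dimensional data. The true threshold is higher.

### 2.1 FORMAL SETTING

Let $V$ be a set of $n$ points with a metric $\varrho$ of diameter at least one. An integer $k\ge1$ records the neighborhood size. Each point has mass $1/k$, so that
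$$|S|=\#S/k,\qquad N=|V|,\qquad \textstyle\int f=k^{-1}\sum_xf(x).$$
Norms and inner products of functions refer to this measure.

**Definition 2.1.** A generator $Q$ on $V$ is an *$m$-dimensional data set*, with $m\ge1$ and constant $A$, if the following hold.

- **(A1)** $Q$ is symmetric, its exit rates lie in $[1/A,A]$, $Q_{xz}\le A/k$, and $Q_{xz}=0$ when $\varrho(x,z)>1$.
- **(A2)** $r^m/A\le|B(x,r)|\le Ar^m$ for $1\le r\le\operatorname{diam}V$.
- **(A3)** For $r\ge1$, we have $\min_c\int_{B(x,r)}(f-c)^2\le Ar^2\int_{B(x,Ar)}|\nabla f|^2$, where $|\nabla f|^2(z)=\sum_{z'}Q_{zz'}(f(z)-f(z'))^2$.

These are the usual volume and Poincaré conditions, and discrete tori satisfy them. With high probability, so does the $h$-neighborhood graph of an i.i.d. sample from a closed connected $m$-manifold with density bounded above and below. There $\varrho$ is geodesic distance divided by $h$, $k=\lceil nh^m\rceil\ge C\log n$, and edges have rate $1/k$. Indeed, each Voronoi cell of an $h/8$-net holds order $k$ points and adjacent cells are completely joined. Condition (A3) then follows from the Poincaré inequality for nets (Coulhon & Saloff-Coste, 1995).

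A *kernel* is a continuous nonincreasing function $K:[0,\infty)\to[0,\infty)$ with $K(0)>0$ and $K(\infty)=0$. An embedding $y:V\to\mathbb R^d$ defines the generator
$$\tilde Q_{xz}=K(|y_x-y_z|)/k,\qquad x\ne z.$$
The factor $1/k$ in both generators only fixes the unit of time. We compare $P_t=e^{tQ}$ and $\tilde P_t=e^{t\tilde Q}$ in the norm of the DAE paper, and also in mean total variation:
$$\Delta_t=\sup_{\|f\|_\infty\le1}\frac1n\sum_x|(P_t-\tilde P_t)f(x)|,\qquad \mathrm{TV}(P_t,\tilde P_t)=\frac1{2n}\sum_{x,z}|P_t(x,z)-\tilde P_t(x,z)|.$$
Note that $\Delta_t\le2\,\mathrm{TV}(P_t,\tilde P_t)$. An embedding is *$(\epsilon,t_0)$-aligned* if $\Delta_t\le\epsilon$ for all $t\ge t_0$.

### 2.2 THE CRITICAL DIMENSION

Consider a sequence of $m$-dimensional data sets with a common constant $A$ and diameters tending to infinity. Call it *alignable in $\mathbb R^d$* if, for every $\epsilon>0$, there are $K,t_0,\bar\lambda$ such that all but finitely many members have an $(\epsilon,t_0)$-aligned embedding with mean exit rate at most $\bar\lambda$. Embeddings with bounded Path-KL satisfy this rate condition, by Theorem B.2 of the DAE paper.

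**Theorem 2.2** (Critical Dimension). *Every such sequence is alignable in $\mathbb R^3$. It is alignable in $\mathbb R^2$ if and only if $m<4$.*

**Interpretation.** The answer depends only on the intrinsic dimension. Curvature and topology affect only the constants.

### 2.3 MULTISCALE GUARANTEES AND OBSTRUCTIONS

**Theorem 2.3** (Existence). *Let $d\in\{2,3\}$, $3<\alpha<d(1+2/m)$, and $K(r)\asymp(1+r)^{-\alpha}$. For every $\epsilon>0$ there is $t_0=t_0(\epsilon,m,A,d,K)$ such that every $m$-dimensional data set of diameter at least $\sqrt{t_0}$ has an embedding in $\mathbb R^d$ with*
$$\sup_{t\ge t_0}\mathrm{TV}(P_t,\tilde P_t)\le\epsilon .$$
*All its exit rates are at most $2\sum_{p\in\mathbb Z^d}K(|p|)$.*

A single embedding thus serves from a bounded number of jumps through the mixing time and beyond.

**Theorem 2.4** (Obstructions). *In each case below there is $\epsilon_0>0$ such that, for any given $K,t_0,\bar\lambda$, no $m$-dimensional data set of sufficiently large diameter has an $(\epsilon_0,t_0)$-aligned embedding in $\mathbb R^d$ of the stated kind.*

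- *(a) $\limsup_{r\to\infty}r^\alpha K(r)>0$ for some $\alpha<3$. The dimensions and exit rates are arbitrary.*
- *(b) $m>d$, $K(r)=o(r^{-d(1+2/m)})$, and the mean exit rate is at most $\bar\lambda$.*
- *(c) $d=2$, $m\ge4$, $K$ is arbitrary, and the mean exit rate is at most $\bar\lambda$.*

*The number $\epsilon_0$ depends only on $m,A,d$ and, in (a), on $\alpha$. In (b), any $\epsilon_0<1$ works.*

The interval $(3,d(1+2/m))$ is always nonempty for $d=3$. For $d=2$ it is nonempty exactly when $m<4$. Theorem 2.2 therefore follows from Theorems 2.3 and 2.4(c), which are proved in Appendices B and C.

## 3 CONSTRUCTING THE EMBEDDING

This section is an informal guide to Appendix B.

### 3.1 FROM THE DATA GRAPH TO A CIRCUIT

We split the data into nested blocks. A block that the walk crosses in time $t$ has mass $v=t^{m/2}$ and effective conductance about $v/t$. The total weight of its boundary edges is much larger. We remove this excess by observing the walk less often near block boundaries. The resulting chain can be replaced by an electrical circuit with one node per block and summable errors across scales.

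### 3.2 FROM THE CIRCUIT TO A POINT CLOUD

**Wires.** Draw a block with diameter $D$ slightly larger than $(tv)^{1/\alpha}$. Direct jumps between blocks then have negligible conductance $v^2D^{-\alpha}\ll v/t$. Now arrange a small fraction $\mu$ of the block as a string of $s$ equal beads. Its conductance is about
$$s^{-1}(\mu v/s)^2(D/s)^{-\alpha}=\mu^2s^{\alpha-3}\,v^2D^{-\alpha}.$$
When $\alpha>3$, a wire of negligible mass can therefore carry the required current. The block fits at bounded density when $D^d\gg v$, which is the condition $\alpha<d(1+2/m)$.

**Crossings.** One wire jumps over another between two heavy beads. Enlarging the bead between them couples the two wires with a prescribed conductance.

## 4 CONSEQUENCES FOR STANDARD KERNELS

The Student-$t$ kernel $(1+r^2)^{-1}$, used by t-SNE and by default in DAE, falls under Theorem 2.4(a). So does the UMAP kernel $(1+ar^{2b})^{-1}$ for $b<3/2$. No objective or optimizer can align their walks with a large manifold sample. The Gaussian kernel falls under Theorem 2.4(b) whenever $m>d$.

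For $K(r)=(1+r^2)^{-\alpha/2}$ and bounded mean exit rate, the results are as follows.

| Data | Target | Alignment possible | Alignment impossible |
|---|---|---|---|
| $m=3$ | $\mathbb R^2$ | $3<\alpha<10/3$ | $\alpha<3$ or $\alpha>10/3$ |
| $m\ge4$ | $\mathbb R^2$ | never | every $\alpha$ |
| $m>3$ | $\mathbb R^3$ | $3<\alpha<3+6/m$ | $\alpha<3$ or $\alpha>3+6/m$ |

## 5 CONCLUSION

Diffusion can be aligned across all large timescales in the plane exactly when the intrinsic dimension is below four, and in space for every intrinsic dimension. Our construction is an existence proof with a very large burn-in. It breaks a connected manifold into nested clusters, so alignment alone does not rule out spurious visual clusters. We do not decide the endpoint exponents of the admissible intervals, or whether minimizing Path-KL with an admissible kernel finds an aligned embedding.

## A BASIC ESTIMATES

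Write $L=-Q$ and $\mathcal D(f)=\langle f,Lf\rangle$, and define $\tilde{\mathcal D}$ likewise. The walks $X$ and $\tilde X$ start from the uniform distribution. In this appendix, $C$ and $c$ depend only on $m$ and $A$.

**Lemma A.1.** *Let $r\ge8$, and fix a maximal set of centers with mutual distances greater than $r$.*

- *(a) There is a random partition with one cell for each center $o$, lying between $B(o,r/4)$ and $B(o,3r/2)$, that separates $x,z$ with probability at most $C\varrho(x,z)/r$.*
- *(b) If $E$ averages over a partition with one cell inside each $B(o,2r)$, then $\|f-Ef\|^2\le Cr^2\mathcal D(f)$.*
- *(c) If $r\le\operatorname{diam}V$, then $\langle f,P_tf\rangle\le Cr^2t^{-1}\|f\|^2+Cr^{-m}(\int|f|)^2$.*
- *(d) There is $\lambda_*=\lambda_*(m,A)>0$ such that, for $\lambda\le\lambda_*$, at most $C\max(1,N\lambda^{m/2})$ eigenvalues of $L$ are at most $\lambda$.*
- *(e) For $t\ge1$, we have $\Pr(\varrho(X_0,X_t)>s\sqrt t)\le Ce^{-s/2}$.*

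*Proof.* By (A2), there are at most $C\max(1,Nr^{-m})$ centers, and balls around them with radius a fixed multiple of $r$ have bounded overlap.

(a) Assign $x$ to the center minimizing $\varrho(x,o)+\xi_o$, where the $\xi_o$ are independent and uniform on $[0,r/2]$. The inclusions are immediate. If $\varrho(x,z)\le r$, only boundedly many centers compete for these points. Separation requires two of their scores at $x$ to differ by at most $2\varrho(x,z)$.

(b) Sum (A3) over the centers.

(c) For $g=P_{t/2}f$, write $\|g\|^2=\|g-Eg\|^2+\|Eg\|^2$. Use (b), the bound $\mathcal D(g)\le\|f\|^2/t$, and the lower bound $cr^m$ on the masses of the cells in (a).

(d) By (b) and min–max, the number of eigenvalues below $1/(Cr^2)$ is at most the number of centers.

(e) Take a cell $\beta$ for $r=8\sqrt t$, with center $o$, and let $\psi=\varrho(o,\cdot)/\sqrt t$. By (A1),
$$\langle g,e^\psi Qe^{-\psi}g\rangle\le A(\cosh t^{-1/2}-1)\|g\|^2\le At^{-1}\|g\|^2 .$$
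Hence $\|e^\psi P_t1_\beta\|\le C|\beta|^{1/2}$. By (A2), $\|e^{-\psi}1_{\psi>s-12}\|\le Ce^{-s/2}|\beta|^{1/2}$. Apply Cauchy–Schwarz and sum over $\beta$. $\square$

## B PROOF OF THEOREM 2.3

Constants may now also depend on $K$ and $d$. An integer $j_0$ is chosen last, and $o(1)$ tends to zero as $j_0\to\infty$, uniformly in the data set and in $t$. Put
$$r_j=2^{j^2},\quad \omega_j=2^{-j}r_j^{-2},\quad \theta_j=r_{j+1}^{-2},\quad b=\lceil6m\rceil+3,\quad t_0=r_{j_0+2}^2 .$$
Let $J$ be the first index with $r_J\ge\operatorname{diam}V$. Then $N\ge cr_{J-1}^m$.

### B.1 THE CIRCUIT

**Lemma B.1** (Blocks). *There are nested partitions of $V$ into blocks of levels $j\ge j_0$, trivial for $j\ge J$. Their blocks $\beta$ and averaging operators $E_j$ satisfy*
$$c\min(N,r_j^m)\le|\beta|\le Cr_j^m,\qquad \|f-E_jf\|^2\le Cr_j^2\mathcal D(f).\tag{1}$$
*The probability $\eta_j$ that $X_0$ and $X_{1/\theta_j}$ lie in different blocks of level $j+b$ is at most $C2^{-(b-2)j}$.*

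*Proof.* Apply Lemma A.1(a) independently for each $r_j$. At level $j_0$ the blocks are the cells. At level $j>j_0$, merge the blocks of level $j-1$ whose centers lie in the same cell. By induction, a block with center $o$ lies between $B(o,r_j/8)$ and $B(o,2r_j)$. This gives (1).

Suppose $\varrho(x,z)\le r_{j+2}$ and $l>j+2$. The centers of their level-$(l-1)$ blocks are within $5r_{l-1}$. Given the lower levels, $x$ and $z$ thus remain separated at level $l$ with probability at most $Cr_{l-1}/r_l$. Multiplying these bounds and using Lemma A.1(e),
$$\mathbb E\eta_j\le Cr_{j+2}/r_{j+b}+Ce^{-r_{j+2}/(2r_{j+1})}\le C4^{-(b-2)j}.$$
Choose a realization with $\sum_j2^{(b-2)j}\eta_j\le C$. $\square$

**Lemma B.2** (Slowing near boundaries). *There is $w:V\to[\theta_J,\theta_{j_0}]$ such that*
$$\mathcal F(f)=\min_g\Big\{\mathcal D(g)+\int w(f-g)^2\Big\}$$
*is the Dirichlet form of a symmetric generator with exit rates at most $\theta_{j_0}$. From every point, this generator leaves the current level-$(j+b)$ block at rate at most $\theta_j$. Moreover, $|\{w<\theta_i\}|\le C2^{-(b-2)i}N$ for $i\ge j_0$.*

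*Proof.* For any positive $w$, the minimizer is $g=Gf$, where $G=(L+w)^{-1}w$ is a stochastic matrix. Thus $\mathcal F(f)=\langle f,w(f-Gf)\rangle$, which is the form with symmetric jump rates $w(x)G(x,z)$. Let $h_j(x)$ be the probability that $G(x,\cdot)$ gives to the complement of the level-$(j+b)$ block of $x$. Brouwer's theorem on $[\theta_J,\theta_{j_0}]^V$ gives a solution of
$$w=\min\Big\{\theta_{j_0},\ \min_{j_0<j\le J}\theta_j/h_j\Big\}.$$
The rate bounds follow.

Fix $j$, and let $\beta$ range over the blocks of level $j+b$. Set
$$\sigma_\beta=w(1_\beta-G1_\beta)=LG1_\beta,\qquad \phi_\beta=P_{1/\theta_j}1_\beta,\qquad S=\int wh_j=\sum_\beta\mathcal F(1_\beta).$$
Pointwise, $\sum_\beta|\sigma_\beta|=2wh_j\le2\theta_j$. Also $\int\max_\beta|1_\beta-\phi_\beta|=\eta_jN$. The inequality $xe^{-2x}\le1-e^{-x}$ gives $\sum_\beta\mathcal D(\phi_\beta)\le\theta_j\eta_jN$. Since $\sum_\beta\mathcal D(G1_\beta)\le S$,
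$$S=\sum_\beta\langle\sigma_\beta,1_\beta-\phi_\beta\rangle+\sum_\beta\langle LG1_\beta,\phi_\beta\rangle\le2\theta_j\eta_jN+\tfrac12S+\tfrac12\theta_j\eta_jN .$$
Hence $|\{wh_j=\theta_j\}|\le5\eta_jN$. If $w(x)<\theta_i$, then $w(x)h_j(x)=\theta_j$ for some $j>i$. Summing over $j$ completes the proof. $\square$

For $j_0\le j<J$, call a block of level $j+b+1$ a *region of stage $j$*. Assign each jump of $\mathcal F$ to the first stage at which its endpoints share a region. This splits the form as $\mathcal F=\sum_j\mathcal F_j$, with $\mathcal F_j(f)\le2\theta_j\|f\|^2$.

A *potential* $u$ assigns a number $u_\beta$ to each block of levels $j_0,\dots,J$, with blocks of different levels regarded as distinct. Let $u_j$ be the resulting function on $V$ at level $j$, and let $u_j=u_J$ for $j>J$. Define
$$\mathcal T(u)=\sum_{j>j_0}\omega_j\|u_j-u_{j-1}\|^2,\qquad \mathcal C(u)=\mathcal T(u)+\sum_j\mathcal F_j(u_j).$$
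By Cauchy–Schwarz, the function $\Sigma_l=\sum_{j_0<j\le l}|u_j-u_{j-1}|$ satisfies
$$\|\Sigma_l\|^2\le2\mathcal T(u)/\omega_l.\tag{2}$$
The sums of $\omega_jr_j^2$, $\theta_jr_j^2$ and $\theta_j/\omega_j$ over $j\ge j_0$ are $o(1)$, and $\mathcal F\le\mathcal D$. The triangle inequality for the seminorm $(\sum_j\mathcal F_j(u_j))^{1/2}$, together with (1) and (2), therefore gives
$$\mathcal C\big((E_jf)_j\big)\le(1+o(1))\mathcal D(f),\qquad \mathcal F(u_{j_0})\le(1+o(1))\mathcal C(u).\tag{3}$$

### B.2 THE LAYOUT

**Proposition B.3.** *There are an embedding and a partition of $V$ into "conductors" $W_\beta\subset\beta$, one per block of levels $j_0,\dots,J$, with the following properties. Write $U=\sum_\beta u_\beta1_{W_\beta}$, and let $\tilde{\mathcal D}_\beta$ be the energy of pairs inside $W_\beta$.*

- *(i) The image lies in $\mathbb Z^d$. Each occupied site holds between $k$ and $2k$ points, all from one conductor.*
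- *(ii) If $\beta$ has level $j>j_0$, then $|W_\beta|\le2^{-17j}|\beta|$. These conductors together take an $o(1)$ fraction of each level-$j_0$ block.*
- *(iii) For every potential, $\tilde{\mathcal D}(U)\le(1+o(1))\mathcal C(u)$.*
- *(iv) Given $F:V\to\mathbb R$, let $u_\beta$ be its average over a certain fixed subset of $W_\beta$. Then $\mathcal C(u)\le(1+o(1))\tilde{\mathcal D}(F)$, and $\int_{W_\beta}(F-u_\beta)^2\le r_{j-4}^2\tilde{\mathcal D}_\beta(F)$ for $\beta$ of level $j$.*

*Proof.* The *terminals* of a stage-$j$ region $\Omega$ are its blocks of levels $j$ and $j+1$. By definition and (1),
$$\mathcal C(u)=\sum_\Omega\sum_{\{\beta,\beta'\}}c_\Omega(\beta,\beta')(u_\beta-u_{\beta'})^2,\qquad 0\le c_\Omega\le r_j^{m-2},$$
where the inner sum runs over pairs of terminals.

At stage $j$, put $q=2^j$ and $\Lambda_j=2^{\lfloor j^2(m+2)/\alpha\rfloor}$. For large integers $a_1,\dots,a_5$, chosen in this order, define
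$$p_j=q^{a_1}\Lambda_j,\quad D_j=q^{a_2}\Lambda_j,\quad \Gamma_j=q^{a_3}r_j^{m-2},\quad g_j=q^{-a_4}\Lambda_j,\quad \ell_j=q^{-a_5}\Lambda_j,$$
$$M_j=\big\lceil(\Gamma_jg_j^\alpha)^{1/2}\big\rceil,\qquad \mu_j=\big\lceil(\Gamma_j\ell_j^{\alpha-1}\Lambda_j)^{1/2}\big\rceil .$$
All lengths are powers of two. When we choose $a_i$, an exponent written $O(1)$ does not depend on $a_i,\dots,a_5$. Multiplicative constants are absorbed by increasing $j_0$. Each parameter changes by a factor $q^{O(1)}$ between adjacent stages. A region has at most $q^{O(1)}$ terminals and mass at most $q^{O(1)}r_j^m$.

**Cubes.** Give $\Omega$ a translate of $[0,D_j]^d$. If $j>j_0$, it has at most $Cq^{2m}$ children, namely the stage-$(j-1)$ regions inside it. Place their cubes at $D_{j-1}(3\mathbf v+[1,2]^d)$, using distinct integer vectors $\mathbf v$ with
$$D_{j-1}(3\mathbf v+[0,3]^d)\subset[0,D_j/2]^d .$$
There are at least $cq^{2d(m+2)/\alpha}$ such positions. This suffices because $\alpha<d(1+2/m)$.

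**Wiring.** Give each terminal of $\Omega$ the following pieces.

- Its *rail* is a segment parallel to $e_1$ that spans the cube. The other coordinates of the rail lie in $p_{j+1}\mathbb Z\cap(D_j/2,D_j)$.
- Its *wall* consists of all edges of $p_j\mathbb Z^d$ in a section $\{x_1=s\}$ of the cube, with $s\in p_j\mathbb Z$. For a level-$j$ terminal in the child at $\mathbf v$, take $s\in D_{j-1}(3v_1+(2,3))$. Otherwise take $s\in(D_j/2,D_j)$.
- A level-$j$ terminal with $j>j_0$ already has a rail in a child cube. Its *lead* prolongs that rail to its wall in $\Omega$.

For large $a_2$, all rails and all walls can be chosen distinct. The wiring of each block is connected. The wirings of two different blocks meet only at *crossings*, which are lattice vertices where a rail or lead of a region passes through a wall of that region.

**Beads.** A bead of integer mass $\mu$ is a set of $\mu$ sites of $\mathbb Z^d$, packed within distance $C\mu^{1/d}$ of its center, with $k$ points at each site. Put a *thin bead* of mass $\mu_j$ at each point of $\ell_j\mathbb Z^d$ on the wiring of $\Omega$. Omit the starting points of leads, which already carry a bead.

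At each crossing, remove the beads of the rail or lead at distance less than $g_j$ from the crossing. Enlarge the two at distance exactly $g_j$ to mass $M_j$, and call them *piers*.

For each pair $\{\beta,\beta'\}$ of terminals, select one of their crossings. Enlarge the wall bead there, one site at a time, until its conductance $\iint K$ to the two piers first reaches $c_\Omega(\beta,\beta')$. Call this connection a *coupler*. The enlarged bead has mass at most $M_j$, because $\mu_j\le M_j$ and $M_j^2g_j^{-\alpha}\ge\Gamma_j$. The overshoot is at most $C\mu_jM_jg_j^{-\alpha}$.

The enlarged beads of $\Omega$ have total mass at most $q^{O(1)-\alpha a_4/2}r_j^m$. Its thin beads have total mass at most
$$q^{O(1)}(\Lambda_j/\ell_j)\mu_j\le q^{O(1)-(\alpha-3)a_5/2}\,r_j^m.\tag{4}$$
This is where $\alpha>3$ enters. For large $a_4$ and $a_5$, the beads of a level-$j$ block $\beta$ have total mass at most $2^{-17j}|\beta|$.

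Reserve a fraction $2^{-j_0}$, rounded up, of every level-$j_0$ block. In increasing order of level, fill the beads of each higher block with its own unused reserved points. Then fill the beads of each level-$j_0$ block, and put all its leftover points in the bead where its own rail and wall meet. Merge an incomplete site with a complete one. Let $W_\beta$ be the set of points in the beads of $\beta$.

A stage-$j$ bead has radius at most $q^{O(1)}r_j^{m/d}=o(\ell_{j-1})$, again because $\alpha<d(1+2/m)$. The beads are therefore disjoint. This proves (i) and (ii).

**Resistance.** Link consecutive beads along the wiring of a block, including the two piers at each crossing. Give a link $(S,S')$ the resistance $(|S||S'|\min_{S\times S'}K)^{-1}$.

In $\Omega$ there are at most $q^{O(1)}\Lambda_j/\ell_j$ ordinary links, each of resistance at most $C\ell_j/(\Lambda_j\Gamma_j)$. There are at most $q^{O(1)}$ links between piers or at the starts of leads, each of resistance at most $q^{O(1)}/\Gamma_j$. The total resistance of a level-$j$ conductor thus satisfies
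$$R_\beta\le q^{O(1)-a_3}r_j^{2-m}.$$

Let $u_\beta$ be the average of $F$ on a fixed bead $S_0$ of $W_\beta$. Given another bead $S$, choose independent uniform points in the beads of a simple path from $S$ to $S_0$. Cauchy–Schwarz along the path bounds the mean square difference of $F$ at the two ends by $R_\beta\tilde{\mathcal D}_\beta(F)$. Therefore
$$|S|^{-1}\int_S(F-u_\beta)^2\le R_\beta\tilde{\mathcal D}_\beta(F).\tag{5}$$
The same mean square difference dominates the variance on $S_0$, so (5) also holds for $S_0$.

For large $a_3$ we have $|\beta|R_\beta\le r_{j-4}^2$, which proves the last claim of (iv). Let $\mathcal K$ be the energy of the couplers. The couplers at $W_\beta$ have total conductance at most $q^{O(1)}r_j^{m-2}$, and $K$ varies by a bounded factor on each. Increasing $a_3$, we obtain from (5) that
$$\mathcal K(F-U)\le o(1)\sum_\beta\tilde{\mathcal D}_\beta(F).\tag{6}$$

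**Unwanted interactions.** Take two beads of different conductors. Let $\Omega$, of stage $j$, be the first region whose layout contains both. Call the pair *near* if both beads lie on the wiring of $\Omega$ itself, with centers less than $p_j/2$ apart. Call it *far* otherwise.

Far pairs are at least $p_{j-1}/4$ apart. Indeed, child cubes are at least $p_j$ from each other and from all wiring of $\Omega$ except their own leads. A lead is at least $p_{j-1}$ from the other conductors in its child cube.

With $l=j+b+1$, the function $u_l$ is constant on $\Omega$. Points $x,z$ of its layout therefore satisfy $|U(x)-U(z)|\le\Sigma_l(x)+\Sigma_l(z)$. By (2), the far pairs of stage $j$ contribute to $\tilde{\mathcal D}(U)$ at most
$$Cp_{j-1}^{-\alpha}\max_\Omega|\Omega|\,\|\Sigma_l\|^2\le q^{O(1)-\alpha a_1}\mathcal T(u)\le q^{-1}\mathcal T(u),$$
provided $a_1$ is large.

A near pair lies on lattice edges that meet at a crossing, so its beads are at least $g_j/2$ apart. Unless the pair belongs to a coupler, one of its beads is thin. By (4), these stray near pairs and the coupler overshoots have total conductance at most $q^{O(1)-(\alpha-3)a_5/2}r_j^{m-2}$ in $\Omega$. Any two terminals satisfy
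$$(u_\beta-u_{\beta'})^2\le q^{O(1)}r_j^{-m}\int_\Omega\Sigma_l^2 .$$
For large $a_5$, these errors also contribute at most $q^{-1}\mathcal T(u)$ at stage $j$. Summing over stages, both $\tilde{\mathcal D}(U)$ and $\mathcal K(U)$ equal $(1+o(1))\mathcal C(u)$. This proves (iii).

Finally, (6) and the inequality $\mathcal K(F)+\sum_\beta\tilde{\mathcal D}_\beta(F)\le\tilde{\mathcal D}(F)$ give
$$\mathcal K(U)^{1/2}\le\mathcal K(F)^{1/2}+\mathcal K(F-U)^{1/2}\le(1+o(1))\tilde{\mathcal D}(F)^{1/2}.$$
This completes (iv). $\square$

Property (i) gives the bound on exit rates in Theorem 2.3.

### B.3 FROM DIRICHLET FORMS TO SEMIGROUP CLOSENESS

Fix $t\ge t_0$. Choose $i\ge j_0$ with $r_{i+2}^2\le t<r_{i+3}^2$, and put $v=\min(N,t^{m/2})$. Let $\phi_l$ be orthonormal eigenfunctions of $L$, with eigenvalues $0=\lambda_1<\lambda_2\le\cdots$. Call $l$ *low* if $\lambda_l\le\lambda_*$. By Lemma A.1(d),
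$$Z(s):=\sum_{l\text{ low}}e^{-s\lambda_l}\le C\max(1,Ns^{-m/2}),\qquad |Z'(s)|\le Z(s/2)/s.\tag{7}$$

**Step 1: modify rarely visited conductors.** Let $W$ be the union of the conductors of level at least $i+5$. Property (iii), applied to $u_j=1_{j\ge i+5}$, gives $\tilde{\mathcal D}(1_W)\le2\omega_{i+5}N$. Hence $\tilde X$ visits $W$ by time $t$ with probability at most $|W|/N+2t\omega_{i+5}=o(1)$.

Add jumps at a common rate between all pairs inside each of these conductors, and mark the modified objects with a hat. Then $\mathrm{TV}(\hat P_t,\tilde P_t)=o(1)$, and (iii) and (iv) still hold. If the added rate is large enough, (iv) also gives
$$\|F-U\|^2\le r_i^2\hat{\mathcal D}(F).\tag{8}$$

Let $\Pi$ average over sites, and set $H=\hat P_t\Pi$. The generator $\hat Q$ is the sum of $K(0)(\Pi-I)$ and a generator that commutes with $\Pi$. Thus $\mathrm{TV}(\hat P_t,H)\le e^{-K(0)t}$. Let $\hat\lambda_1\le\hat\lambda_2\le\cdots$ be the eigenvalues of $-\hat Q$ on functions constant on sites. There are at most $N$ of them.

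**Step 2: bound the trace.** Given $F$, take $u$ from (iv), and put $f=u_{j_0}$ and $g=Gf$. By (3) and (iv),
$$\mathcal T(u)\le2\hat{\mathcal D}(F),\qquad \mathcal D(g)+\int w(f-g)^2\le(1+o(1))\hat{\mathcal D}(F).\tag{9}$$

Call a level-$i$ block *bad* if $w<\theta_i$ on more than half of it. There are no bad blocks if $i\ge J$. Impose the following linear constraints on $F$: $u_i=E_ig$ on each bad block, and $u_\beta=0$ for each block of levels $i+5,\dots,J$. By (1), Lemma B.2 and the choice of $b$, their number is
$$\nu\le C2^{-(b-2)i}Nr_i^{-m}+CNr_{i+4}^{-m}=o(N/v).$$

Under these constraints, (1), (2) and (9) give
$$\|u_i-E_ig\|^2\le2\int_{w\ge\theta_i}(u_i-E_ig)^2\le6\Big(\|\Sigma_i\|^2+\theta_i^{-1}\!\int w(f-g)^2+\|g-E_ig\|^2\Big)\le Cr_{i+1}^2\hat{\mathcal D}(F).$$
Consequently $\|f-g\|^2\le Cr_{i+1}^2\hat{\mathcal D}(F)$. Next, (ii), (2) and $2^{-17j}/\omega_j\le r_{j-4}^2$ give
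$$\|U\|^2\le\|f\|^2+\sum_{j_0<j\le i+4}2^{-17j}\|u_j\|^2\le(1+o(1))\|f\|^2+Cr_i^2\hat{\mathcal D}(F).$$
Together with (8), this shows that $\|F\|\le(1+o(1))\|g\|+Cr_{i+1}\hat{\mathcal D}(F)^{1/2}$.

The span of the eigenfunctions for $\hat\lambda_1,\dots,\hat\lambda_{l+\nu}$ contains a nonzero $F$ that meets the constraints and has $g\perp\phi_1,\dots,\phi_{l-1}$. Using (9), we conclude for $l\ge2$ that
$$\hat\lambda_{l+\nu}^{-1/2}\le(1+o(1))\lambda_l^{-1/2}+Cr_{i+1}.$$
If $\lambda_l\le4^{-i}r_{i+1}^{-2}$, then $l$ is low and $\hat\lambda_{l+\nu}\ge(1-o(1))\lambda_l$. Otherwise $t\hat\lambda_{l+\nu}\ge c4^i$. By (7),
$$\operatorname{tr}H^2\le\nu+Z((2-o(1))t)+Ne^{-c4^i}\le Z(2t)+o(N/v).\tag{10}$$

**Step 3: bound the overlap.** Let $\psi_l$ be the function $U$ for the potential $(E_j\phi_l)_j$. By (3) and (iii), $\hat{\mathcal D}(\psi_l)\le(1+o(1))\lambda_l$. By (ii), $\|\psi_l-E_{j_0}\phi_l\|=o(1)$. Thus
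$$e_l:=\|\psi_l-\phi_l\|\le o(1)+Cr_{j_0}\sqrt{\lambda_l}\le o(1)\big(1+\sqrt{t\lambda_l}\big).$$
The tangent inequality $e^{-tx}\ge e^{-t\lambda_l}(1+t\lambda_l-tx)$ yields $\langle\psi_l,H\psi_l\rangle\ge e^{-t\lambda_l}-2e_l-o(1)$. Therefore
$$\langle\phi_l,H\phi_l\rangle\ge e^{-t\lambda_l}-4e_l-e_l^2-o(1).$$
Let $P_t^{\rm low}$ be the part of $P_t$ on the low eigenfunctions. Multiplying by $e^{-t\lambda_l}$ and summing gives $\operatorname{tr}(P_t^{\rm low}H)\ge Z(2t)-o(N/v)$. With (10), we obtain in Frobenius norm
$$\|P_t^{\rm low}-H\|_F^2=o(N/v).\tag{11}$$

**Step 4: pass to total variation.** Write $P_{t/2}=P^\circ+P'$, where the diagonal matrix $P^\circ$ accounts for paths with no jump. By (A1), the entries of $P^\circ$ are at most $e^{-t/(2A)}$. Conditioning on the last jump shows that those of $P'$ are at most $At/k$, so $\|P'\|_F^2\le ANt$. The matrix $P^*=P'P_{t/2}$ satisfies
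$$P^*-P_t^{\rm low}=P'(P_{t/2}-P_{t/2}^{\rm low})-P^\circ P_{t/2}^{\rm low}.$$
The right side has Frobenius norm at most $C\sqrt{Nt}\,e^{-ct}$. Hence (11) also holds with $P^*$ in place of $P_t^{\rm low}$.

For $s\ge1$, at most $Cnks^mv$ pairs are within distance $s\sqrt t$. Apply Cauchy–Schwarz to these pairs and Lemma A.1(e) to the others:
$$\mathrm{TV}(P_t,H)=\frac1n\sum_{x,z}\big(P_t(x,z)-H(x,z)\big)_+\le e^{-t/(2A)}+Ce^{-s/2}+(Cs^mv/N)^{1/2}\|P^*-H\|_F .$$
Choose $s$ large, and then $j_0$ large. With Step 1, this proves Theorem 2.3. $\square$

## C PROOF OF THEOREM 2.4

Rescale space so that $K(\sqrt d)\ge K(0)/2$. Here $C$ and $c$ depend only on $m,A,d$. Constants $C'$ may also depend on $K,t_0,\bar\lambda$ and the parameter $\eta$ below. Each argument uses a bounded range of times fixed independently of the data, so we may assume $\sqrt t\le\operatorname{diam}V$.

Write $v=t^{m/2}$, and identify a cube with the set of points embedded in it. Multiplying by independent random signs shows that
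$$\Big|\sum_a\langle f_a,(P_t-\tilde P_t)g_a\rangle\Big|\le N\Delta_t\,\Big\|\sum_a|f_a|\Big\|_\infty\Big\|\sum_a|g_a|\Big\|_\infty.\tag{12}$$

### C.1 LIGHT TAILS

If the mean exit rate is at most $\bar\lambda$, the unit grid satisfies $\sum_\square|\square|^2\le N(1+2\bar\lambda/K(0))$. By Cauchy–Schwarz, every grid of side $R\ge1$ then satisfies
$$\sum_\square|\square|^2\le C'NR^d.\tag{13}$$
The same bound holds for the mass of pairs within distance $R$.

*Proof of (b).* Put $\gamma=2d/m<2$ and $Y_t=y_{\tilde X_t}$. Apply $I-\tilde P_t\le-t\tilde Q$ to a feature map of the positive definite function $e^{-|y-y'|^2/R^2}$. This gives
$$\mathbb E\big[1-e^{-|Y_t-Y_0|^2/R^2}\big]\le C't\sum_{l\ge0}2^{dl}K(2^l)\min(1,4^l/R^2)=t\cdot o(R^{-\gamma})\qquad(R\to\infty).$$
Since $v^{\gamma/d}=t$, the ratio $|Y_t-Y_0|/v^{1/d}$ tends to zero in probability as $t\to\infty$, uniformly over embeddings. For fixed $s>0$, a suitable translate of the grid of side $sv^{1/d}$ therefore has $N^{-1}\sum_\square\langle1_\square,\tilde P_t1_\square\rangle\to1$.

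For the data walk, (13) and Lemma A.1(c) with $r=\sigma\sqrt t$ bound the same quantity by $C\sigma^2+C's^d\sigma^{-m}$. Choose $\sigma$ small, then $s$ small, then $t$ large, and apply (12). $\square$

### C.2 ALIGNMENT FORCES THIN STRUCTURE

**Lemma C.1** (No crowding). *Given $c_1,\eta,\delta\in(0,1]$, there is $\epsilon>0$, independent of $K$, with the following property. In an $(\epsilon,t_0)$-aligned embedding, for all sufficiently large $t$, disjoint sets of mass at least $\eta v$, within each of which $K(|y_x-y_z|)\ge c_1/(tv)$, have total mass at most $\delta N$.*

*Proof.* Let $\Omega$ be the union of the sets. Let $\Pi$ average over each set and fix the remaining points. With $\lambda=c_1\eta/t$, we have $\tilde Q=Q^0+\lambda(\Pi-I)$ for a symmetric generator $Q^0$. Thus $\tilde X$ follows $Q^0$ and is resampled by $\Pi$ at the rings of an independent Poisson clock of rate $\lambda$.

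Choose $\sigma>0$ with $A(3\sigma)^m\le\eta/2$, and put $u=\sqrt\epsilon\,t$. Apply (12) to the cells of Lemma A.1(a) for $r=\sigma\sqrt t/6$ and to their $3r$-neighborhoods. With Lemma A.1(e), this shows for $s\in[u/3,u]$ that
$$\Pr\big(\varrho(\tilde X_0,\tilde X_s)>\sigma\sqrt t\big)\le p:=C\epsilon+Ce^{-\sigma/(4\epsilon^{1/4})}.$$
The same probability for the $Q^0$-walk is at most $e^{\lambda u}p\le3p$.

With probability at least $\lambda u/9$, the clock rings exactly once in $[0,u]$, and does so in the middle third. Given the clock, the walk has uniform marginals. The resampling then moves it farther than $3\sigma\sqrt t$ with probability at least $|\Omega|/(2N)$. By the triangle inequality,
$$p\ge\frac{\lambda u}9\Big(\frac{|\Omega|}{2N}-6p\Big).$$
Since $\lambda u=c_1\eta\sqrt\epsilon$ and $p/\sqrt\epsilon\to0$ as $\epsilon\to0$, the lemma follows. $\square$

For $i\ge0$, define
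$$\kappa_i=8^iK(2^i),\qquad \Phi_i=\sum_{l=0}^i\kappa_l,\qquad \bar\kappa_i=\sum_{l=0}^i2^{-(i-l)/2}\kappa_l .$$
Call $i$ *regular* if $\bar\kappa_i\le8\kappa_i$. Because $\Phi$ is nondecreasing, $\sum_{i\le I}\bar\kappa_i/\Phi_i\le4\sum_{i\le I}\kappa_i/\Phi_i$. Regular indices therefore carry at least half of the latter sum. Also $\Phi_i\le9\Phi_{i-1}$, so $\log(\Phi_i/\Phi_{i-1})\le9\kappa_i/\Phi_i$. Hence
$$\sum_{i\le I,\ i\text{ regular}}\kappa_i/\Phi_i\ge\tfrac1{18}\log(\Phi_I/\Phi_0).\tag{14}$$

For regular $i$, let $R_i$ be the largest power of two with $3\sqrt d\,R_i\le2^i$. Define $t_i$ and $v_i=t_i^{m/2}$ by
$$t_iv_iK(2^i)=c_1,$$
where $c_1=c_1(m,A,d)$ is fixed below. A point is *dense* at index $i$ if it lies in a dyadic cube of side $2^l\in[1,R_i]$ whose mass exceeds $v_i(2^l/R_i)^{3/2}$. Let $\mu_i$ be the fraction of points that are dense although their dyadic cube of side $R_i$ has mass at most $\eta v_i$.

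**Proposition C.2.** *For each sufficiently small $\eta$ there is $\epsilon=\epsilon(\eta,m,A,d)>0$ such that $(\epsilon,t_0)$-alignment implies $\mu_i\ge\kappa_i/(\eta\Phi_i)$ for all regular $i\ge C'$. In particular,*
$$\sum_{C'\le i\le I,\ i\text{ regular}}\mu_i\ge\frac{\log\Phi_I}{18\eta}-C'.\tag{15}$$

*Proof.* Drop the index from $t,v,R$, and put $\delta=3^{-d}/100$.

**Confinement.** Lemma A.1(a) and (e) give a partition into cells $\beta$ of mass at most $Cv$ that separates $X_0$ from $X_{2t}$ with probability at most $\delta$. If $\epsilon\le\delta$, then (12) bounds the corresponding probability for $\tilde X$ by $2\delta$. This bound holds at all earlier times too, because $\langle1_\beta,\tilde P_s1_\beta\rangle$ decreases in $s$.

The sets
$$U_\beta=\Big\{x:\ t^{-1}\int_0^t\tilde P_s(x,\beta)\,ds>\tfrac12\Big\}$$
are disjoint, and $|U_\beta|\le2|\beta|$. Let $\beta$ be the cell of $\tilde X_0$. The expected time spent outside $\beta$ during $[0,2t]$ is at most $4\delta t$. From a point outside $U_\beta$, the walk spends expected time at least $t/2$ outside $\beta$ during the next $t$ units. By the strong Markov property, $\tilde X$ stays in $U_\beta$ throughout $[0,t]$ with probability at least $1-8\delta$.

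Keep only the jumps inside the sets $U_\beta$, and denote the resulting semigroup and form by $P^\circ$ and $\mathcal D^\circ$. Then $\mathrm{TV}(P_t^\circ,\tilde P_t)\le8\delta$, and each point interacts with mass at most $Cv$.

**Lower bound on energy.** Call a dyadic cube $\square$ of side $R$ *light* if its concentric triple satisfies $|3\square|\le\eta v$. The triples form $3^d$ disjoint families. Lemma C.1, applied to each family, shows that light cubes hold mass at least $0.9N$.

For each light cube, take any function $h_\square$ with $1_\square\le h_\square\le1_{3\square}$. By (12) and Lemma A.1(c) with $r=\sigma\sqrt t$,
$$N^{-1}\sum_\square\langle h_\square,P_t^\circ h_\square\rangle\le3^d\cdot8\delta+9^d\epsilon+C\sigma^2+C\eta\sigma^{-m}\le0.4$$
for small $\sigma$, $\eta$ and $\epsilon$. Since $\sum_\square\|h_\square\|^2\ge0.9N$, it follows that
$$t\sum_\square\mathcal D^\circ(h_\square)\ge N/2.\tag{16}$$

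**Upper bound on energy.** Let $\psi(x)$ be the Euclidean distance from $y_x$ to $\square$. Push the mass of the dense points of $3\square$ forward under $\psi$. This gives a measure $\nu$ on the line, of total mass $M_\square\le\eta v$. The Hardy–Littlewood maximal inequality gives a set $G\subset[0,R/2]$ of length at least $R/4$ such that
$$\nu([s-a,s+a])\le CM_\square a/R\qquad(s\in G,\ a>0).$$
Let $h_\square(x)$ be the proportion of $G$ that lies above $\psi(x)$. This function is $4/R$-Lipschitz in the embedding. We split its energy into three parts.

First, pairs at distance at least $R/2$ contribute at most $C|3\square|vK(R/2)$. By regularity, this is at most $C|3\square|vK(2^i)$.

All other contributing pairs lie in $3\square$. Group them by distance in $[2^{l-1},2^l)$, using $[0,1)$ for $l=0$. Let $K_l$ be the maximum of $K$ on this range.

Second, consider pairs with a non-dense endpoint. The non-dense mass within distance $2^l$ of any point is at most $3^dv(2^l/R)^{3/2}$. These pairs contribute at most
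$$C|3\square|v\sum_lK_l(2^l/R)^{7/2}\le C|3\square|v\,8^{-i}\bar\kappa_i\le C|3\square|vK(2^i).$$

Third, consider pairs of dense points in group $l$. The square $(h_\square(x)-h_\square(z))^2$ is at most $C2^lR^{-2}$ times the length of the part of $G$ between $\psi(x)$ and $\psi(z)$. Each $s\in G$ is straddled by such pairs of total mass at most $C(M_\square2^l/R)^2$. Integrating over $G$ and summing over $l$ bounds this part by $CM_\square^28^{-i}\Phi_i$.

Now sum over light cubes, using $\sum_\square M_\square^2\le3^d\eta v\mu_iN$ and $tvK(2^i)=c_1$. Inequality (16) becomes
$$\tfrac12\le Cc_1+Cc_1\,\eta\mu_i\Phi_i/\kappa_i .$$
Here $C$ does not depend on $c_1$ or $\eta$. Fix $c_1\le1$ with $Cc_1\le1/4$. This proves the first claim, and (14) gives (15). $\square$

*Proof of (a).* Along an infinite sequence of indices $I$, we have $\log\Phi_I\ge(3-\alpha)I\log2-C'$. The left side of (15) is at most $I+1$. For $\eta<(3-\alpha)(\log2)/18$ and a large $I$ in this sequence, these bounds are incompatible. $\square$

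### C.3 THE PLANE AT AND ABOVE DIMENSION FOUR

*Proof of (c).* If $\Phi_I$ is bounded, then $K(r)=o(r^{-3})$. Since $2(1+2/m)\le3$, part (b) applies. Assume therefore that $\Phi_I\to\infty$. Fix a small $\eta\le1/300$, and take $\epsilon$ from Proposition C.2. We bound the left side of (15) by an entropy.

Let $f_s:\mathbb R^2\to[0,\infty)$ equal $|\square|/4^s$ on each dyadic square $\square$ of side $2^s$. Set
$$\zeta=\eta(c_1/\Phi_I)^{2/3},\qquad \mathcal H_s=\frac1N\int_{\mathbb R^2}(f_s+\zeta)\log(1+f_s/\zeta)\,dy\ \ge0 .$$
By (13) and Jensen's inequality,
$$\mathcal H_0\le1+\log(1+C'/\zeta)\le\tfrac23\log\Phi_I+C'.$$

Put $z_s=\log\frac{f_{s-1}+\zeta}{f_s+\zeta}$, and let $\chi(z)=z-1+e^{-z}$, which is convex and nonnegative. On each square of side $2^s$, the value of $f_s$ is the average of $f_{s-1}$. Therefore
$$\mathcal H_{s-1}-\mathcal H_s=\frac1N\int_{\mathbb R^2}(f_{s-1}+\zeta)\chi(z_s)\,dy\ \ge\ \frac1n\sum_x\chi(z_s(y_x)).\tag{17}$$

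The hypothesis $m\ge4$ gives $t_i\le v_i^{1/2}$ for the indices in (15). Hence $v_i^{3/2}\ge t_iv_i\ge c_18^i/\Phi_I$, and so $\zeta\le\eta v_i/R_i^2$.

Suppose that $x$ is counted in $\mu_i$, and write $R_i=2^s$. At $y_x$ we then have, for some $l<s$,
$$f_s+\zeta\le v_i/R_i^2,\qquad f_l>2^{(s-l)/2}v_i/R_i^2 .$$
The average of $z_{l+1},\dots,z_s$ at $y_x$ is thus at least $\frac12\log2$. By convexity, the corresponding average of $\chi$ is at least $\chi(\frac12\log2)>1/20$.

For fixed $x$, select these intervals $(l,s]$ greedily, starting from the largest $s$. The selected intervals are disjoint and cover every scale at which $x$ is counted. The number of such scales is therefore at most $20\sum_s\chi(z_s(y_x))$. Averaging over $x$ and summing (17) gives
$$\sum_i\mu_i\le20\,\mathcal H_0\le14\log\Phi_I+C'.$$
On the other hand, (15) gives $\sum_i\mu_i\ge16\log\Phi_I-C'$. These bounds are incompatible for large $I$. $\square$
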